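# Automatic Sparsity of MMD-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinality constraints have been added to unbalanced optimal transport with maximum mean discrepancy penalties (MMD-UOT) in order to obtain sparse transport plans. We ask how large the budget must be before such a constraint stops mattering. For $n$ source and $n$ target points, linear programming gives the bound $2n-1$. We show that for random or slightly perturbed data in fixed dimension $d$, the answer is polylogarithmic in $n$ and in the penalty weight $\lambda$. This holds for exact minimizers, with the quadratic cost and a Gaussian or inverse multiquadric kernel, under every support restriction at once. We also determine the rank of the optimal plan up to constants. For fixed $\lambda$, the plan has $(\log n)^{d+o(1)}$ non-zero entries if the two samples come from one distribution, and $O((\log n)^{d-1})$ if they come from different regular distributions. The second exponent is sharp as well. As a consequence, the sparsity-constrained problems can be solved exactly on such data in quasi-polynomial time.

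## 1. Introduction

Optimal transport (OT) compares two distributions by moving the mass of one onto the other (Peyré & Cuturi, 2019). Applications often read the transport plan as an alignment, which is easiest when few of its entries are non-zero. Entropic regularization (Cuturi, 2013) makes every entry positive. This has motivated quadratic regularization (Blondel et al., 2018) and explicit cardinality constraints (Liu et al., 2023).

Unbalanced OT replaces the marginal constraints by penalties. Manupriya et al. (2024a) use the maximum mean discrepancy (MMD) as the penalty. Manupriya et al. (2024b) then limit the number of non-zero entries, in the whole plan or in each column, and treat the resulting non-convex problems with greedy algorithms. Their default configuration has the squared Euclidean cost, a Gaussian (RBF) or inverse multiquadric (IMQ) kernel, and no ridge term.

How sparse is the optimal plan in this configuration when no constraint is imposed? For an $m\times n$ plan, the only bound we know of is the classical $m+n-1$. Its order is correct for balanced OT and for Kullback–Leibler penalties, where every point of positive weight must be used. We find that MMD-UOT leaves almost all the points unused.

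**Contributions.** Let $L(t)$ be of order $\log t/\log\log t$ for the RBF kernel and $\log t$ for the IMQ kernel.

- On smoothed data, the minimizer has $O\big((L(n)\log(e+\lambda))^d\big)$ non-zero entries. The bound holds simultaneously for all marginal weights, all $\lambda$ and all support restrictions (Theorem 3.1).
- On i.i.d. data, the optimal plan has rank $\Theta(\min\{n,L(n+\lambda)^d\})$ once $\lambda\ge n^{\Omega(1)}$. For equal distributions, $\lambda\ge\Omega(1)$ suffices (Theorem 3.2).
- For fixed $\lambda$, the support has size $\Theta(L(n)^d)$ for equal distributions and $O(\log^{d-1}n)$ for different regular ones. The exponent $d-1$ is attained (Theorem 3.3).
- We derive exact algorithms for the sparsity-constrained problems (Corollary 3.4).

All proofs are in the appendix.

## 2. Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The data are $x_1,\dots,x_m,y_1,\dots,y_n\in\mathbb B$, with $2\le m\le n$, and $V=[m]\times[n]$. Probability vectors $\mu,\nu$ and plans $\gamma\in\mathbb R_+^{m\times n}$ are identified with measures on these points. A plan has marginals $\gamma^{(1)},\gamma^{(2)}$ and $\|\gamma\|_0$ non-zero entries. We view its support as a bipartite graph on the rows and columns.

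### 2.1. Optimal Transport with MMD Penalties

Fix $s>0$, and let $k$ be one of
$$k(x,y)=e^{-s|x-y|^2}\quad\text{(RBF)},\qquad k(x,y)=(s+|x-y|^2)^{-1/2}\quad\text{(IMQ)}.$$
For a finite signed measure $\sigma$ on $\mathbb B$, put $k*\sigma=\int k(\cdot,z)\,d\sigma(z)$ and $\|\sigma\|_k^2=\int k*\sigma\,d\sigma$. This defines a norm. The MMD-UOT objective is
$$\mathcal U(\gamma)=\sum_{i,j}|x_i-y_j|^2\gamma_{ij}+\lambda\|\gamma^{(1)}-\mu\|_k^2+\lambda\|\gamma^{(2)}-\nu\|_k^2. \tag{1}$$
In the notation of Manupriya et al. (2024b), $\lambda_1=\lambda$ and the ridge weight is $\lambda_2=0$. Multiplying the cost or the kernel by a positive number amounts to changing $\lambda$.

For $S\subseteq V$, let $\gamma_S$ minimize $\mathcal U$ over the plans supported in $S$. Write $\gamma^*=\gamma_V$ and $F(S)=\mathcal U(0)-\mathcal U(\gamma_S)$. Their problem **GenSparseUOT** maximizes $F(S)$ subject to $|S|\le K$. Their problem **ColSparseUOT** instead allows $K$ entries in each column.

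### 2.2. Data Models

Fix $a\ge1$. The data are **smoothed** if the $m+n$ points are independent and each has a density on $\mathbb B$ bounded by $n^a$. As in smoothed analysis (Spielman & Teng, 2004), this covers arbitrary data after a perturbation of inverse-polynomial size.

The data are **i.i.d. from $(P,Q)$** if $m=n$, the weights are uniform, and the two samples are drawn independently from fixed distributions $P,Q$ on $\mathbb B$ with bounded densities. A distribution is **regular** if, in addition, its support is a ball or a box on which its density is bounded away from zero.

"With high probability" means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on $d,k,a$ and the quantities that a statement holds fixed.

### 2.3. Resolution of a Kernel

Define
$$L(t)=\frac{\log(16+t)}{\log\log(16+t)},\quad \psi(p)=p\log(e+p)\qquad\text{(RBF)},$$
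$$L(t)=\log(16+t),\quad \psi(p)=p\qquad\text{(IMQ)}.$$
Informally, an MMD error of $1/t$ resolves spatial detail down to scale $1/L(t)$. The functions $L(t)$ and $\psi(p)/p$ are non-decreasing, and
$$\psi(L(t))=\Theta(\log(16+t)),\qquad L(t^\beta)\le\beta L(t)\qquad(t,\beta\ge1). \tag{2}$$

## 3. Main Results

### 3.1. Sparsity under Every Support Restriction

**Theorem 3.1.** *For smoothed data, the following holds with probability at least $1-n^{-a}$. For all $\mu,\nu$, all $\lambda>0$ and all $S\subseteq V$, the minimizer $\gamma_S$ is unique, and*
$$\operatorname{rank}\gamma_S\le C\,L(n+\lambda)^d,\qquad \|\gamma_S\|_0\le N:=\Big\lceil C\big(L(n)\log(e+\lambda)\big)^d\Big\rceil .$$

The proof is in Appendix A2.2. The weights, $\lambda$ and $S$ may all be chosen after seeing the data, so the theorem applies to every exactly solved subproblem of a greedy algorithm.

The mechanism is as follows. Each non-zero entry forces an equation $f(x_i)+g(y_j)=|x_i-y_j|^2$, where $f$ and $g$ are signed mixtures of kernel functions. Such mixtures lie very close to a space of polylogarithmic dimension. A few of the equations therefore determine an approximation to $(f,g)$, and each further equation is an unlikely coincidence. The delicate case is that of many entries in one row. There we must show that a kernel mixture cannot stay very close to a quadratic on a set of appreciable volume.

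Some randomness is necessary. If $x_i=y_i$ for $n$ distinct points with uniform weights, then $\gamma^*=I/n$. For fixed $\lambda$, perturbing these points at scale $n^{-10}$ already collapses the support to $O(L(n)^d)$ entries.

### 3.2. Rank of the Transport Plan

The rank bound is sharp all the way up to full rank.

**Theorem 3.2.** *Let the data be i.i.d. from $(P,Q)$, and fix $b>0$. With high probability,*
$$\operatorname{rank}\gamma^*=\Theta\big(\min\{n,\,L(n+\lambda)^d\}\big)$$
*simultaneously for all $\lambda\ge n^b$. If $P=Q$, this holds for all $\lambda\ge b$.*

The proof is in Appendix A2.3. Balanced OT on these data gives a plan of rank $n$. MMD-UOT reaches rank $\Omega(n)$ only when $\log\lambda$ is at least of order $n^{1/d}$ (IMQ) or $n^{1/d}\log n$ (RBF).

### 3.3. Equal and Unequal Distributions

**Theorem 3.3.** *Let the data be i.i.d. from $(P,Q)$, and fix $\lambda>0$. The following hold with high probability.*

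*(a) If $P=Q$, then $\|\gamma^*\|_0=\Theta(L(n)^d)$.*

*(b) If $P\ne Q$ are regular, then $\|\gamma^*\|_0=O(\log^{d-1}n)$.*

*(c) If $P,Q$ are regular and invariant under orthogonal maps, and $\lambda\ge\lambda_0(P,Q,k)$, then $\|\gamma^*\|_0=\Omega(L(n)^{d-1})$.*

The proof is in Appendix A2.4. On the line, the plan between samples from two different regular distributions thus has a bounded number of entries, however large the samples are.

The exponent drops because the points used by the plan crowd near an analytic hypersurface. To prove this, we show that two maps of the form $\mathrm{id}-\frac12\nabla(k*\sigma)$ can be inverse to each other only if both are the identity.

**The ridge term.** Suppose $P=Q$, and add $\frac{\lambda_2}{2}\|\gamma\|^2$ to (1), with $\lambda,\lambda_2>0$ fixed. By (A5), the best permutation plan has objective at most $n^{-c}$ with high probability. The minimizer then has mass bounded away from zero and $\|\gamma\|^2=O(n^{-c})$. By Cauchy–Schwarz, it has $\Omega(n^c)$ non-zero entries. So the ridge term changes the support from polylogarithmic to polynomial size. This matters in expert routing, where an empty column is an input that reaches no expert.

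### 3.4. Exact Algorithms & Computational Cost

The greedy guarantees of Manupriya et al. (2024b) require a positive restricted strong concavity parameter $u_{2K}$. The plans $e_{11}+e_{22}$ and $e_{12}+e_{21}$ have equal marginals, so (1) is affine between them. Hence $u_{2K}=0$ when $\lambda_2=0$, contrary to the value stated in their appendix, and those guarantees give no information about (1). Theorem 3.1 yields exact methods for this case.

> **Algorithm 1.** The reweighting method of Clarkson (1995), applied to $F$.
>
> Set $w_u=1$ for all $u\in V$, and repeat:
> 1. Draw $6N^2$ entries independently, with probabilities proportional to $w$. Call the resulting set $R$.
> 2. Compute $\gamma_R$ and $W=\{u\in V:\partial_u\mathcal U(\gamma_R)<0\}$.
> 3. If $W=\emptyset$, return $\gamma_R$.
> 4. If $w(W)\le w(V)/(3N)$, double the weights in $W$.

**Corollary 3.4.** *On the event of Theorem 3.1:*

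*(a) If $K\ge N$, then $\gamma^*$ is the optimal plan of both GenSparseUOT and ColSparseUOT. Algorithm 1 finds it in $O(N\log n)$ expected rounds.*

*(b) For every family of supports closed under taking subsets, $F$ can be maximized exactly with at most $(mn+1)^N$ membership tests and linear systems, each system having size at most $N$.*

The proof is in Appendix A2.5. A round of Algorithm 1 costs one gradient evaluation and one convex quadratic program in at most $6N^2$ variables. Part (b) covers both problems for every $K$. It takes quasi-polynomially many arithmetic operations when $\lambda\le n^{O(1)}$.

## 4. Related Works

Sparse or low-rank plans are usually obtained by design, through a regularizer (Blondel et al., 2018), a cardinality constraint (Liu et al., 2023; Manupriya et al., 2024b) or a rank constraint (Scetbon et al., 2021). González-Sanz et al. (2026) study the local size of the support of regularized balanced plans. Auricchio et al. (2026) localize the support under Csiszár penalties. The low effective dimension of smooth kernels is well known (Belkin, 2018). Together with Carathéodory's theorem, it gives sparse plans that are nearly optimal.

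The closest phenomenon is the self-regularization of the nonparametric maximum likelihood estimator for Gaussian mixtures. Polyanskiy & Wu (2020) proved by complex analysis that it has $O(\log n)$ atoms on the line. Polyanskiy & Sellke (2025) used spherical symmetry to force many atoms in higher dimension, as we do in Theorem 3.3(c). Han et al. (2026) establish self-regularization in all dimensions. Jiang (2026) proves polylogarithmic sparsity after random reweighting, using an effective-dimension argument.

Our results concern exact transport plans, whose $mn$ candidate entries depend on only $m+n$ random points, and the bound is uniform over all support restrictions. The counting step adapts sample compression (Littlestone & Warmuth, 1986) in its convex form (Calafiore & Campi, 2005). Lemma A2.3(i) is a rectangle argument of the kind used by Carbery et al. (1999).

## 5. Conclusion

On smoothed data of fixed dimension, MMD-UOT needs no constraint to be sparse. Its rank is set by the resolution of the kernel, and the growth of its support reveals whether the two distributions coincide.

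Some gaps remain. For growing $\lambda$, we determine the order of the rank but not that of $\|\gamma^*\|_0$. For the RBF kernel, parts (b) and (c) of Theorem 3.3 differ by a factor $(\log\log n)^{d-1}$. Our constants depend on the dimension and the bandwidth, so the results make no prediction for small batches of high-dimensional embeddings.

## A1. Background

**Two-constants theorem** (Ransford, 1995). Let $\Omega\subset\mathbb C$ be a bounded domain, $Z\subset\Omega$ a compact set, and $I\subset\Omega$ a non-degenerate compact real interval. There is $\vartheta\in(0,1)$ such that every bounded holomorphic $h$ on $\Omega$ satisfies
$$\sup_Z|h|\le(\sup_I|h|)^{\vartheta}(\sup_\Omega|h|)^{1-\vartheta}.$$

**Remez inequality** (Kovrijkine, 2001, Lemma 1). Let $h$ be holomorphic on $|z|<5$, with $|h(0)|\ge1$ and $|h|\le B$ on $|z|\le4$. Let $I\ni0$ be a real interval of length one, and let $E\subseteq I$ have positive measure. Then, for an absolute constant $C$,
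$$\sup_I|h|\le(C/|E|)^{C\log B}\sup_E|h|.$$

**Weierstrass division** (Hörmander, 1990, Theorem 6.1.1). Let $u$ be holomorphic near $0\in\mathbb C^d$, and let $u(0,\dots,0,z_d)$ vanish to finite order $r$ at $z_d=0$. There are arbitrarily small polydiscs $\Delta$ centered at $0$ with the following property. Every bounded holomorphic $f$ on $\Delta$ can be written as
$$f=qu+\sum_{j<r}a_j(z_1,\dots,z_{d-1})\,z_d^j,$$
with $q,a_j$ holomorphic and $\sup_\Delta|q|\le C\sup_\Delta|f|$, where $C$ does not depend on $f$. By Cauchy's estimate, the $a_j$ obey a bound of the same form.

**Jackson's theorem.** A $1$-Lipschitz function on $[-1,1]^d$ is uniformly within $C/r$ of a polynomial of degree at most $r$.

## A2. Proofs

### A2.1. Properties of Minimizers and Potentials

For $\Lambda\ge e$, let
$$\mathcal F_\Lambda=\{k*\sigma:\sigma\text{ a signed measure on }\mathbb B,\ \|\sigma\|_{TV}\le\Lambda\},$$
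$$H_{f,g}(x,y)=|x-y|^2-f(x)-g(y).$$
Since $\Lambda\ge e$ and $n\ge2$, constant factors can be absorbed into powers of $\Lambda$ or $n$.

Every $f\in\mathcal F_\Lambda$ extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<\rho\}$, where $\rho=\sqrt{s/2}$, and satisfies $|f|\le C\Lambda$ there. For the RBF kernel, $f$ is entire and $|f(z)|\le\Lambda e^{s|\operatorname{Im}z|^2}$. For both kernels, $f$, $\nabla f$ and $\nabla^2f$ tend to zero at infinity in $\mathbb R^d$.

Let $k_{\max}$ and $k_{\min}>0$ be the extreme values of $k$ on $\mathbb B^2$, and put $M=k_{\max}/k_{\min}$.

**Lemma A2.1.** *A minimizer $\gamma=\gamma_S$ exists and has mass at most $M$. Its potentials*
$$f=2\lambda\,k*(\mu-\gamma^{(1)}),\qquad g=2\lambda\,k*(\nu-\gamma^{(2)})$$
*lie in $\mathcal F_\Lambda$ whenever $\Lambda\ge2\lambda(1+M)$, and $H_{f,g}=0$ on the support of $\gamma$.*

*For smoothed data, almost surely and for all $\mu,\nu,\lambda,S$, the minimizer is unique and its support is a forest. Its rank equals the size of a maximum matching of this forest, and also that of a minimum vertex cover.*

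*Proof.* The objective is coercive because $\|\gamma^{(1)}\|_k^2\ge k_{\min}\operatorname{mass}(\gamma)^2$. Its partial derivatives are $H_{f,g}(x_i,y_j)$, and they vanish on the support. For a support entry,
$$0\le f(x_i)+g(y_j)\le4\lambda\big(k_{\max}-k_{\min}\operatorname{mass}(\gamma)\big),$$
which bounds the mass.

Taking the alternating sum of the equations $H_{f,g}=0$ around a cycle eliminates $f$ and $g$. What remains is a non-trivial polynomial equation in the data, and almost surely none of these finitely many equations holds.

Two minimizers have equal marginals by strict convexity. Their difference has zero row and column sums and lives on the support of their midpoint, which is a forest. It therefore vanishes.

On a forest, each minor has at most one non-zero term. So the rank is the matching number, which equals the vertex cover number by König's theorem. ∎

For a Borel set $A\subseteq\mathbb B$, let $D(A,\Lambda,\varepsilon)$ be the least dimension of a linear space of bounded Borel functions on $A$ that approximates every member of $\mathcal F_\Lambda$ within $\varepsilon$, uniformly on $A$.

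**Lemma A2.2.** *(i) $D(\mathbb B,\Lambda,\varepsilon)\le C\,L(\Lambda/\varepsilon)^d$ for $0<\varepsilon\le1$.*

*(ii) Fix $\Lambda$ and a real-analytic function $u\not\equiv0$ on $\mathbb R^d$. For $0<\varepsilon\le\frac12$,*
$$D\big(\{x\in\mathbb B:|u(x)|\le\varepsilon\},\,\Lambda,\,C\varepsilon\big)\le C\log^{d-1}(1/\varepsilon).$$

*Proof.* (i) For the RBF kernel, apply Cauchy's estimate to $t\mapsto f(tx)$ on $|t|=\sqrt j$. The homogeneous Taylor term of degree $j\ge1$ is at most $\Lambda e^{sj}j^{-j/2}$ on $\mathbb B$. For the IMQ kernel, partition $\mathbb B$ into finitely many cells of diameter below $\rho/2$, and expand in each cell. The term of degree $j$ is at most $C\Lambda2^{-j}$. In both cases, truncation at degree $p$ has error at most $C\Lambda e^{-c\psi(p)}$. By (2), $p=\lceil CL(\Lambda/\varepsilon)\rceil$ suffices.

(ii) At each point of $\mathbb B$, the function $u$ has finite order along some real direction. After a rotation, Weierstrass division applies on a small polydisc around the point. The term $qu$ is $O(\varepsilon)$ where $|u|\le\varepsilon$. On the polydisc of half the radii, each $a_j$ is within $\varepsilon$ of its Taylor polynomial of degree $C\log(1/\varepsilon)$ in $d-1$ variables. Take real parts, and cover $\mathbb B$ by finitely many of these smaller polydiscs. The cover and the orders $r$ do not depend on $f$ or $\varepsilon$. ∎

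**Lemma A2.3.** *Let $f,g\in\mathcal F_\Lambda$, $H=H_{f,g}$ and $\varepsilon>0$.*

*(i) If $X,Y\in\mathbb B$ are independent with densities at most $n^a$, then $\Pr(|H(X,Y)|\le\varepsilon)\le Cn^a\varepsilon^{1/8}$.*

*(ii) For every $x\in\mathbb B$, $\operatorname{vol}\{y\in\mathbb B:|H(x,y)|\le\varepsilon\}\le C\varepsilon^{c/\log\Lambda}$.*

*Proof.* We may assume $\varepsilon\le1$.

(i) Let $(X',Y')$ be an independent copy of $(X,Y)$. By two applications of Cauchy–Schwarz, the fourth power of the probability is at most the probability that $|H|\le\varepsilon$ on all of $\{X,X'\}\times\{Y,Y'\}$. The alternating sum of these four values is $-2(X-X')\cdot(Y-Y')$. So either $|Y-Y'|\le\sqrt\varepsilon$, or $X$ lies in a slab of width $4\sqrt\varepsilon$ determined by the other three points. Each event has probability at most $Cn^a\sqrt\varepsilon$.

(ii) Write $y=(t,y')$ and $g=k*\tau$. Fix $y'$ with $|y'|\le1$, and put
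$$h(t)=H(x,(t,y'))=t^2+\beta_1t+\beta_0-g(t,y'),\qquad|\beta_0|,|\beta_1|\le C\Lambda.$$
Split $[-1,1]$ into a fixed number of equal intervals of length at most $\rho/5$. We claim that each such interval $I$ satisfies
$$\max_I|h|\ge\Lambda^{-C}. \tag{A1}$$

*RBF kernel.* We have $e^{st^2}h''(t)=2e^{st^2}-G(t)$, where
$$G(t)=\int\big(4s^2(t-z_1)^2-2s\big)\,e^{2stz_1-sz_1^2-s|y'-z'|^2}\,d\tau(z).$$
Thus $|G(t)|\le C\Lambda e^{C|t|}$ on $\mathbb C$. By Cauchy's estimate on $|t|=j$, the coefficient of $t^{2j}$ in $G$ has modulus at most $\Lambda C^jj^{-2j}$. The corresponding coefficient of $2e^{st^2}$ is at least $2(s/j)^j$.

Take $j=\lceil C'L(\Lambda)\rceil$ with $C'$ large. By (2), the two coefficients differ by at least $(s/j)^j\ge\Lambda^{-C}$. Cauchy's estimate then gives $\max_{|t|\le2}|h|\ge\Lambda^{-C}$. Since $|h|\le C\Lambda$ on $|t|<3$, the two-constants theorem gives (A1).

*IMQ kernel.* For $\zeta>0$,
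$$\zeta^2h(1/\zeta)=1+\beta_1\zeta+\beta_0\zeta^2-\zeta^3\int\big((1-\zeta z_1)^2+\zeta^2(s+|y'-z'|^2)\big)^{-1/2}d\tau(z).$$
The right side is holomorphic on a fixed small disc $|\zeta|<3\zeta_0$. It is bounded there by $C\Lambda$ and equals $1$ at the origin. By the two-constants theorem, its maximum modulus on $[\zeta_0,2\zeta_0]$ is at least $\Lambda^{-C}$. The same is then true of $h$ on $[1/(2\zeta_0),1/\zeta_0]$. A second application, on the rectangle $|\operatorname{Re}t|<2/\zeta_0$, $|\operatorname{Im}t|<\rho$, gives (A1).

Now rescale $I$ to unit length around a point where $|h|$ is largest, and divide $h$ by its value there. By (A1), the Remez inequality applies with $B=\Lambda^C$. For $E=\{t\in I:|h(t)|\le\varepsilon\}$ it gives
$$|E|\le C(\varepsilon\Lambda^C)^{c/\log\Lambda}\le C'\varepsilon^{c/\log\Lambda}.$$
Sum over $I$ and integrate over $y'$. ∎

### A2.2. Proof of Theorem 3.1

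We first bound the number of pairs at which any $H_{f,g}$ can vanish.

**Lemma A2.4.** *There is a constant $C_1=C_1(d,k,a)$ with the following property. Let the data be smoothed, let $A\subseteq\mathbb B$ be a non-random Borel set, and let $D\ge D(A,\Lambda,\varepsilon)$ be a positive integer. For $f,g\in\mathcal F_\Lambda$, put*
$$\Gamma_{f,g}=\{(i,j):x_i,y_j\in A,\ H_{f,g}(x_i,y_j)=0\}.$$

*(i) If $\varepsilon\le n^{-C_1}$, then except with probability $n^{-(a+3)D}$, no $\Gamma_{f,g}$ contains a matching of size $4D$.*

*(ii) If $\varepsilon\le n^{-C_1\log\Lambda}$, then except with probability $2n^{-(a+3)D}$, every $\Gamma_{f,g}$ meets fewer than $4D$ rows and fewer than $4D$ columns.*

*Proof.* Take an approximating space of dimension at most $D$. Let $\Theta$ consist of the pairs $\theta=(\tilde f,\tilde g)$ from this space whose two members have uniform distance at most $\varepsilon$ from $\mathcal F_\Lambda$ on $A$. We identify $\Theta$ with a closed convex subset of $\mathbb R^{2D}$. Define the closed convex sets
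$$\mathcal K(z)=\{\theta\in\Theta:|H_\theta(z)|\le2\varepsilon\}\quad(z\in A^2),\qquad \mathcal K(z)=\emptyset\quad(z\notin A^2).$$
The sets $\mathcal K(x_i,y_j)$ with $(i,j)\in\Gamma_{f,g}$ have a common point, namely the approximant of $(f,g)$.

Fix a list of $4D$ entries of $V$, and let $z_1,\dots,z_{4D}$ be the corresponding pairs of points. For (i), let the entries form a matching. For (ii), let them lie in distinct columns, and condition on all the $x_i$. In both cases the $z_t$ are independent.

For each fixed $\theta\in\Theta$, the function $H_\theta$ is within $3\varepsilon$ of some $H_{f,g}$ on $A^2$. Apply the corresponding part of Lemma A2.3 at level $5\varepsilon$. For $C_1$ large, it gives
$$\Pr\big(\theta\in\mathcal K(z_t)\big)\le\delta:=n^{-a-9}. \tag{A2}$$

Suppose the sets $\mathcal K(z_t)$ have a common point, and let $\theta_0$ be the one of least Euclidean norm. Adding the open ball $\{|\theta|<|\theta_0|\}$ to the family makes its intersection empty. By Helly's theorem, some $2D+1$ members already have empty intersection, and one of them must be the ball. So there is an index set $J$ of size $2D$ such that $\theta_0$ is the least-norm point of $\bigcap_{t\in J}\mathcal K(z_t)$.

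For fixed $J$, that point depends only on $(z_t)_{t\in J}$. By (A2), it belongs to the other $2D$ sets with probability at most $\delta^{2D}$. There are at most $2^{4D}$ choices of $J$ and at most $n^{8D}$ lists. The total probability is therefore at most
$$(4n^4\delta)^{2D}\le n^{-(a+3)D}.$$
This proves (i) and the statement about columns in (ii). Rows are symmetric. ∎

*Proof of Theorem 3.1.* For each integer $\ell\ge1$, put $\Lambda_\ell=\exp(2^\ell)$. Apply both parts of Lemma A2.4 with $A=\mathbb B$, $\Lambda=\Lambda_\ell$ and the largest permitted $\varepsilon$. By Lemma A2.2(i), we may take $D=\lceil CL(\Lambda_\ell/\varepsilon)^d\rceil$, which is at least $\ell$ for $C$ large. The total failure probability is at most
$$3\sum_{\ell\ge1}n^{-(a+3)\ell}\le n^{-a}.$$

Given $\lambda$, choose the least $\ell$ with $\Lambda_\ell\ge2\lambda(1+M)$. Then $\log\Lambda_\ell\le C\log(e+\lambda)$. By Lemma A2.1, the support of every $\gamma_S$ is a forest inside some $\Gamma_{f,g}$.

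In part (i), $\Lambda_\ell/\varepsilon\le(n+\lambda)^C$, and the rank is less than $4D$. In part (ii), $\Lambda_\ell/\varepsilon\le n^{C\log(e+\lambda)}$, and the forest has fewer than $8D$ edges. Both bounds now follow from (2). ∎

### A2.3. Proof of Theorem 3.2

**Lemma A2.5.** *There is a constant $C_2$ such that the following holds for all $p\ge1$. If $\|\sigma\|_{TV}\le2M$ and $\|\sigma\|_k\le e^{-C_2\psi(p)}$, then $|\int\varphi\,d\sigma|\le\frac1{20}$ for every $p$-Lipschitz $\varphi:\mathbb B\to[0,1]$.*

*Proof.* Extend $\varphi$ to a $p$-Lipschitz function $\mathbb R^d\to[0,1]$ that vanishes outside $2\mathbb B$. It suffices to find $v$ with $|v-\varphi|\le1/(80M)$ on $\mathbb B$ and $|\int v\,d\sigma|\le e^{C\psi(p)}\|\sigma\|_k$.

*RBF kernel.* Expanding $e^{2sx\cdot y}$ gives
$$\|\sigma\|_k^2=\sum_\alpha\frac{(2s)^{|\alpha|}}{\alpha!}\Big(\int x^\alpha e^{-s|x|^2}d\sigma\Big)^2.$$
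By Jackson's theorem, $\varphi e^{s|x|^2}$ is within $1/(80M)$ of a polynomial $R$ of degree at most $Cp$ on $[-1,1]^d$. Since $|R|\le C$ there, its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $e^{Cp}$. Take $v=Re^{-s|x|^2}$.

*IMQ kernel.* The identity $(s+r^2)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-st-tr^2}dt$ gives $\|\sigma\|_k^2=\int|\hat\sigma(\xi)|^2w(\xi)\,d\xi$, where
$$w(\xi)=c\int_0^\infty t^{-(d+1)/2}e^{-st-|\xi|^2/(4t)}\,dt\ge c\,e^{-C|\xi|}.$$
The inequality comes from the range $1+|\xi|\le t\le2+|\xi|$. Let $\chi$ be a Schwartz function of integral one whose Fourier transform is supported in $\mathbb B$. Take $v=\varphi*\big(B^d\chi(B\,\cdot)\big)$ with $B=Cp$. For $C$ large, $v$ has the required accuracy, and
$$\Big|\int v\,d\sigma\Big|\le C\int_{|\xi|\le B}|\hat\sigma|\,d\xi\le e^{Cp}\|\sigma\|_k.\qquad∎$$

Call a non-negative measure on $\mathbb B$ **$(r,p)$-spread** if its mass lies in $[\frac34,M]$ and every union of $r$ balls of radius $1/p$ has measure at most $\frac14$.

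**Lemma A2.6.** *Let $\gamma$ be supported on a forest and have mass at most $M$. If each of its marginals is within $e^{-C_2\psi(p)}$, in $\|\cdot\|_k$, of an $(r,p)$-spread measure, then $\operatorname{rank}\gamma>r$.*

*Proof.* Lemma A2.5 with $\varphi=1$ shows that $\gamma$ has mass at least $0.7$. With $\varphi=(1-p\operatorname{dist}(\cdot,Z))_+$, it shows that each marginal gives mass at most $0.3$ to any set $Z$ of at most $r$ points. A vertex cover of size at most $r$ would therefore carry mass at most $0.6$, a contradiction. ∎

*Proof of Theorem 3.2.* The upper bound follows from Theorem 3.1. For the lower bound, we first show that for a small $c_0>0$, with high probability,
$$\mu\text{ and }\nu\text{ are }(\lfloor c_0p^d\rfloor,p)\text{-spread for every integer }1\le p\le n^{1/d}. \tag{A3}$$
At most $Cn$ grid cubes of side $1/p$ meet $\mathbb B$. A union of $\lfloor c_0p^d\rfloor$ balls of radius $1/p$ meets at most $3^dc_0p^d$ of them. These cubes have total probability at most $Cc_0$ under $P$ and under $Q$. They contain more than $n/4$ points of a given sample with probability at most $2^n(Cc_0)^{n/4}$. For $c_0$ small, a union bound over $p$ and the at most $2^{Cn}$ families of cubes proves (A3).

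Let $W_n\le4$ be the optimal balanced transport cost between $\mu$ and $\nu$. Since $\mathcal U(\gamma^*)\le W_n$,
$$\|\gamma^{*(1)}-\mu\|_k^2+\|\gamma^{*(2)}-\nu\|_k^2\le W_n/\lambda. \tag{A4}$$

If $P=Q$, cover $\mathbb B$ by $O(n^{1/4})$ cubes of side $n^{-1/(4d)}$. By Hoeffding's inequality, with high probability $\mu$ and $\nu$ differ by at most $n^{-1/3}$ on every cube. Matching within cubes first gives
$$W_n\le d\,n^{-1/(2d)}+Cn^{-1/12}. \tag{A5}$$

In both ranges of $\lambda$, the right side of (A4) is thus at most $(n+\lambda)^{-c}$ for large $n$. By (2) and (A3), Lemma A2.6 applies with $p=\lfloor\min\{n^{1/d},c'L(n+\lambda)\}\rfloor$ for a small $c'$. It gives $\operatorname{rank}\gamma^*\ge c_0p^d$. ∎

### A2.4. Proof of Theorem 3.3

Part (a) follows from Theorems 3.1 and 3.2, since $\operatorname{rank}\gamma^*\le\|\gamma^*\|_0$.

For $f\in\mathcal F_\Lambda$, put $T_f=\mathrm{id}-\frac12\nabla f$. Then
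$$\nabla_xH_{f,g}=2(T_f(x)-y),\qquad\nabla_yH_{f,g}=2(T_g(y)-x). \tag{A6}$$
The map $T_f$ is onto $\mathbb R^d$, because a minimizer of $|x-y|^2-f(x)$ over $x$ satisfies $T_f(x)=y$.

**Lemma A2.7.** *If $f,g\in\mathcal F_\Lambda$ and $T_g\circ T_f=\mathrm{id}$ on $\mathbb R^d$, then $f=g=0$.*

*Proof.* The hypothesis says that
$$\nabla f(x)+\nabla g\big(x-\tfrac12\nabla f(x)\big)=0\qquad(x\in\mathbb R^d). \tag{A7}$$
It suffices to prove $\nabla f=0$, since then $\nabla g=0$ and both functions vanish at infinity. The Jacobian $T_f'$ is symmetric, invertible and tends to $I$ at infinity. Hence it is positive definite everywhere.

*RBF kernel.* The identity $T_g\circ T_f=\mathrm{id}$ extends to $\mathbb C^d$. So $\det T_f'$ is a zero-free entire function of finite order. By Hadamard's theorem, its restriction to a real line is the exponential of a real polynomial. It tends to $1$ at infinity, so it equals $1$. The arithmetic–geometric mean inequality gives $\operatorname{tr}T_f'\ge d$, that is, $\Delta f\le0$. As $f$ is a Schwartz function, $\int\Delta f=0$. Thus $f$ is harmonic and vanishes at infinity, so $f=0$.

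*IMQ kernel.* We first show that (A7) implies
$$f(x)+g(x)\le0,\quad\text{with equality only if }\nabla f(x)=0. \tag{A8}$$
Since $T_f$ is onto, $T_g'$ is also positive definite everywhere. By (A6), $H_{f,g}(x,\cdot)$ is strictly convex with minimizer $T_f(x)$. The function $x\mapsto H_{f,g}(x,T_f(x))$ has zero gradient and tends to zero at infinity, so it vanishes. Evaluating $H_{f,g}(x,\cdot)$ at $y=x$ gives (A8).

Next we show that $(-f,-g)$ also satisfies (A7). For $f=k*\sigma$, define
$$A_f(\zeta,w)=-\zeta^2\int(w-\zeta z)\big(s\zeta^2+|w-\zeta z|^2\big)^{-3/2}d\sigma(z),$$
and define $A_g$ likewise. These functions are real-analytic near $(0,w_0)$ for any $w_0\ne0$, and
$$\nabla f(w/\zeta)=\operatorname{sgn}(\zeta)\,A_f(\zeta,w).$$
For $\zeta>0$, equation (A7) at $x=w/\zeta$ reads
$$A_f(\zeta,w)+A_g\big(\zeta,\,w-\tfrac12\zeta A_f(\zeta,w)\big)=0.$$
By analyticity, this also holds near $(0,w_0)$ with $\zeta<0$. There it reads $-\nabla f(x)-\nabla g(x+\frac12\nabla f(x))=0$. So $(-f,-g)$ satisfies (A7) on an open set, and hence on $\mathbb R^d$.

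Applying (A8) to both pairs gives $f+g=0$, and then $\nabla f=0$. ∎

**The population problem.** Let $P,Q$ be regular, with supports $\Omega_P,\Omega_Q$. Let $\mathcal U_\infty$ be the objective (1) on non-negative measures on $\Omega_P\times\Omega_Q$, with $P,Q$ in place of $\mu,\nu$. It has a minimizer $\pi$ by coercivity and weak compactness. Put
$$f_0=2\lambda\,k*(P-\pi^{(1)}),\qquad g_0=2\lambda\,k*(Q-\pi^{(2)}),\qquad H_0=H_{f_0,g_0}.$$
First-order optimality gives $H_0\ge0$ on $\Omega_P\times\Omega_Q$, with equality on the support of $\pi$. As in Lemma A2.1, $\pi$ has mass at most $M$. Expanding the squares gives, for every feasible $\gamma$,
$$\mathcal U_\infty(\gamma)-\mathcal U_\infty(\pi)=\int H_0\,d\gamma+\lambda\sum_{l=1,2}\|\gamma^{(l)}-\pi^{(l)}\|_k^2. \tag{A9}$$
In particular, the marginals of $\pi$ are unique.

With high probability, the following two statements hold.

- Both $\|\mu-P\|_k$ and $\|\nu-Q\|_k$ are at most $n^{-1/3}$, because their second moments are $O(1/n)$. So $|\mathcal U-\mathcal U_\infty|\le Cn^{-1/3}$ on plans of mass at most $M$.
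- Each sample is an $n^{-1/(2d)}$-net of its support, by regularity and a union bound. Since $\|\delta_x-\delta_{x'}\|_k\le C|x-x'|$, moving $\pi$ to the nearest sample points changes $\mathcal U_\infty$ by at most $Cn^{-1/(2d)}$.

Comparing $\gamma^*$ with this rounded plan gives $\mathcal U_\infty(\gamma^*)\le\mathcal U_\infty(\pi)+n^{-c}$. By (A9), with high probability,
$$\|\gamma^{*(l)}-\pi^{(l)}\|_k\le n^{-c}\qquad(l=1,2). \tag{A10}$$

*Proof of (b).* If $f_0=g_0=0$, then $\pi$ has marginals $P,Q$ and lies on the diagonal, so $P=Q$. Hence $(f_0,g_0)\ne(0,0)$.

Let $\omega_P,\omega_Q$ be non-zero polynomials that vanish on $\partial\Omega_P,\partial\Omega_Q$ respectively. Define
$$u_1(x)=\omega_P(x)\;\omega_Q(T_{f_0}(x))\;\big|T_{g_0}(T_{f_0}(x))-x\big|^2.$$
Define $u_2$ by exchanging the source and the target. No factor vanishes identically, by surjectivity and Lemma A2.7. So $u=u_1u_2$ is a non-zero real-analytic function on $\mathbb R^d$, and it does not depend on the samples.

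Since $|k*\sigma|\le k_{\max}^{1/2}\|\sigma\|_k$, (A10) shows that the potentials of $\gamma^*$ are uniformly within $O(n^{-c})$ of $f_0,g_0$. Thus every support pair $(x,y)$ of $\gamma^*$ has $H_0(x,y)\le\eta^2$, where $\eta=n^{-c'}$ for some $c'>0$.

If $x$ is at distance more than $\eta$ from $\partial\Omega_P$, then for every unit vector $v$,
$$0\le H_0(x-\eta v,y)\le\eta^2-\eta\,v\cdot\nabla_xH_0(x,y)+C\eta^2.$$
By (A6), we therefore have
$$|\omega_P(x)|\le C\eta\quad\text{or}\quad|T_{f_0}(x)-y|\le C\eta.$$
In the same way,
$$|\omega_Q(y)|\le C\eta\quad\text{or}\quad|T_{g_0}(y)-x|\le C\eta.$$
In each of the four cases, one factor of $u_1(x)$ and one factor of $u_2(y)$ are $O(\eta)$. Hence $|u|\le C\eta$ at every point used by $\gamma^*$.

Put $\Lambda=e+2\lambda(1+M)$ and $\varepsilon=n^{-1-C_1\log\Lambda}$. For a sufficiently large fixed integer $q$ and all large $n$, the points used by $\gamma^*$ lie in the non-random set
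$$A=\{x\in\mathbb B:|u(x)|^q\le\varepsilon\}.$$
Lemma A2.2(ii), applied to $u^q$, gives $D(A,\Lambda,n^{-C_1\log\Lambda})\le C\log^{d-1}n$ for large $n$. By Lemma A2.4(ii), with high probability the support of $\gamma^*$ meets $O(\log^{d-1}n)$ rows and columns. It is a forest, so it has $O(\log^{d-1}n)$ edges. ∎

*Proof of (c).* The marginals of $\pi$ are unique, so they are invariant under orthogonal maps. Since $\mathcal U_\infty(P\otimes Q)\le4$, they are within $2\lambda^{-1/2}$ of $P$ and $Q$ in $\|\cdot\|_k$.

Choose $r_0\in(0,1)$ so that $P$ and $Q$ give mass at most $\frac1{20}$ to $2r_0\mathbb B$. For $\lambda$ large, Lemma A2.5 with $p=1/r_0$ shows that each marginal of $\pi$ has mass at least $\frac34$ and gives at most $\frac1{10}$ to $r_0\mathbb B$.

A ball of radius $1/p$ covers at most a fraction $C(r_0p)^{1-d}$ of any centered sphere of radius at least $r_0$. So both marginals are $(\lfloor cp^{d-1}\rfloor,p)$-spread for every $p\ge1$. By (A10) and (2), Lemma A2.6 applies with $p=c'L(n)$. It gives $\|\gamma^*\|_0\ge\operatorname{rank}\gamma^*\ge cL(n)^{d-1}$. ∎

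### A2.5. Proof of Corollary 3.4

(a) If $K\ge N$, the unconstrained minimizer satisfies both constraints.

The analysis of Algorithm 1 follows Clarkson (1995) and Gärtner & Welzl (2001). Consider one extra draw $u$ in step 1. If $u\in W$, then $u\notin R$ and $u$ lies in the support of $\gamma_{R\cup\{u\}}$. By Theorem 3.1, at most $N$ of the $6N^2+1$ draws occur only once and lie in that support. By symmetry, $\mathbb E\,w(W)\le w(V)/(6N)$. So each round returns or doubles with probability at least $\frac12$.

A non-empty $W$ meets the support of $\gamma^*$. Otherwise $\langle\nabla\mathcal U(\gamma_R),\gamma^*-\gamma_R\rangle\ge0$, which would make $\gamma_R$ optimal and $W$ empty. After $t$ doubling rounds, therefore,
$$2^{t/N}\le w(V)\le mn\,e^{t/(3N)}.$$
This gives $t\le3N\log(mn)$.

(b) Replacing an optimal $S$ by the support of $\gamma_S$ preserves feasibility and the value of $F$. So some optimal support is a forest $E$ with at most $N$ edges, on which the plan is strictly positive. That plan solves $\partial_u\mathcal U(\gamma)=0$ for $u\in E$. The system is non-singular, because a matrix supported on a forest is determined by its marginals. It suffices to solve this system for every feasible forest with at most $N$ edges and keep the best non-negative solution. ∎
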